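\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\bH}{\mathbf H}
\newcommand{\fh}{\mathfrak h}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\Neu}{\mathrm{Neu}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Gap between Learning with Invariances\\ and Learning on the Quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

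\begin{abstract}
One way to analyze learning with invariances is to pass to the quotient space and replace the invariant Laplace eigenvalues $\lambda_j$ by the Neumann eigenvalues $\nu_j$ of the quotient. We determine what this replacement changes. For every non-transitive isometric action of a compact Lie group on a closed manifold, the mean of $\lambda_j-\nu_j$ converges to one quarter of the average squared mean curvature of the orbits. We characterize when this limit is infinite and find the exact rate of divergence. The two spectra coincide if and only if all principal orbits have the same volume, and agreement on a set of indices of density one already forces this. In particular, if some orbit has lower dimension than the others, no invariant metric makes the spectra agree. For Sobolev regression, we convert the gap into the number of additional samples needed on the quotient. The proof is variational and allows arbitrary singularities of the quotient.
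\end{abstract}

\section{Introduction}

Many prediction targets, such as the energy of a molecule or the class of a shape, do not change when a group acts on the input. Such a target is a function on the space of orbits. It is therefore tempting to say that learning an invariant function on a manifold $\M$ is the same problem as learning an unconstrained function on the quotient $\M/G$.

Tahmasebi and Jegelka \cite{TJ} built their analysis of invariant kernel regression on this idea. The difficulty of Sobolev regression is governed by the eigenvalues $\lambda_0\le\lambda_1\le\cdots$ of the Laplacian on invariant functions. They observed that smooth invariant functions satisfy the Neumann condition on the boundary of $\M/G$, and identified the $\lambda_j$ with the Neumann eigenvalues $\nu_0\le\nu_1\le\cdots$ of the quotient \cite[Appendix B]{TJ}.

This identification is exact for finite groups, and it always gives the correct leading term of the eigenvalue count. It is not exact in general. If the circle rotates $\Sph^2$, the quotient is $[0,\pi]$, and $\lambda_j=j(j+1)$ while $\nu_j=j^2$. We ask: \emph{for which actions is the invariant spectrum the Neumann spectrum of the quotient, and otherwise, in which direction and by how much do they differ?}

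\textbf{Main results.} Let $\bH$ be the mean curvature vector of the orbits. We prove that
\begin{equation}\label{eq:intro}
\lim_{N\to\infty}\frac1N\sum_{j<N}(\lambda_j-\nu_j)=\frac1{4\vol(\M/G)}\int_{\M/G}|\bH|^2\in[0,\infty].
\end{equation}
The right side is infinite exactly when the orbit dimension drops along a boundary face of the quotient. In that case the mean grows like an explicit constant times $\sqrt{\nu_N}$. We deduce a dichotomy. Either all principal orbits have the same volume and the spectra are equal, or a positive proportion of the $\lambda_j$ exceed the $\nu_j$ by a fixed amount.

The sign in \eqref{eq:intro} suggests that the quotient can only understate the benefit of invariance. We confirm this for the minimax risk of regression with smoothness $s>\dim(\M)/2$, when $d=\dim(\M/G)\ge4$. If the spectra differ, matching the risk of $n$ invariant samples takes order $n^{1-2/(2s+d)}$ additional samples on the quotient, or order $n^{1-1/(2s+d)}$ if \eqref{eq:intro} is infinite. We compute both constants.

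The difficulty comes from orbits of lower dimension. Away from them, the invariant Laplacian is conjugate to the Laplacian of the quotient plus a potential $Q$. Near them, $Q$ can blow up like the inverse square of the distance, with either sign, and it need not be a perturbation of the Neumann problem. On $\Sph^2$, for example, $Q=-\frac14-\frac1{4\sin^2\theta}$ is negative everywhere, yet every nonzero eigenvalue increases. Moreover, the quotient need not be an orbifold, and its curvature can be unbounded.

Our contributions are the following.
\begin{itemize}
\item We prove the trace formula \eqref{eq:intro} with no assumption on the singular orbits, and give the exact asymptotics when it diverges.
\item We characterize the actions whose two spectra agree, using only one-sided information on almost all eigenvalues.
\item We compute the resulting difference in sample complexity.
\end{itemize}

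\section{Related Work}

The statistical gain from invariant kernels is studied in \cite{BVB,MMM,TJ}, and its computational cost in \cite{STJJ}. Christie and Aston \cite{CA} obtain dimension reduction by symmetrizing local estimators. These works concern leading-order behavior, at which the two spectra cannot be told apart.

The leading term of the invariant eigenvalue count is due to Donnelly \cite{Don} and Br\"uning and Heintze \cite{BH}; see \cite{LMR} for foliations. Ramacher \cite{Ram} bounds the remainder by $\lambda^{(d-1)/2}$ times a power of $\log\lambda$, which exceeds the effects measured here. Watson \cite{Wat} proved that a Riemannian submersion intertwines the two \emph{operators} if and only if its fibers are minimal. We assume information on eigenvalues only. The potential $Q$ is a known tool for submersions \cite{Pol}. Adelstein and Sandoval \cite{AS} note an example in which the invariant and Neumann spectra differ.

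The closest results are of two kinds. Richardson \cite{Ric} computed the first basic heat coefficients of Riemannian foliations that have regular closure or codimension at most two, and detected minimality from the spectrum in codimension one. Theorems of Ambarzumyan type \cite{Amb,Har,Dav} show that a bounded potential that preserves the spectrum must vanish. If all orbits have the same dimension, then $Q$ is bounded, and these classical methods give the heat-trace form of \eqref{eq:intro} and rigidity under equality of the full spectra. What is new here is the treatment of arbitrary singular orbits, the positive proportion theorem, and the statistical comparison.

We borrow several ideas. Mean differences between two spectra were studied for Robin and Neumann conditions in \cite{RWY}. Splitting a Riesz mean into a bulk and a thin boundary layer follows Frank and Larson \cite{FL1}, who also computed the boundary term of inverse-square potentials on Euclidean domains \cite{FL2}. Cheeger deformations are known to regularize the principal orbits \cite{SSW}. Our statistical argument adds a remainder estimate to Pinsker's theorem \cite{Pin,Efr}.

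\section{Preliminaries and Problem Statement}

Let a compact Lie group $G$ act isometrically on a connected closed Riemannian manifold $\M$. Write $X=\M/G$, and identify invariant functions on $\M$ with functions on $X$. The principal orbits form a connected Riemannian manifold $X_0$, which is open and dense in $X$. We assume that its dimension $d$ is positive. Integrals over $X$ refer to the Riemannian volume of $X_0$.

Principal orbits have dimension $m=\dim(\M)-d$. Let $v(x)$ be the volume of the principal orbit $x$. By the first variation formula, its mean curvature vector (the trace of the second fundamental form) is $\bH=-\nabla\log v$.

An orbit is \emph{singular} if its dimension is less than $m$. A \emph{face} is a connected orbit-type stratum $F\subset X$ of dimension $d-1$. Near a face, $X$ is a manifold with boundary $F$. The orbits in $F$ have dimension $m-k_F$ for some $k_F\ge0$, and $F$ is a \emph{singular face} if $k_F>0$. When $d=1$, faces are points and have volume one.

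Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta_\M$ on invariant functions. Let $0=\nu_0<\nu_1\le\cdots$ be those of the \emph{Neumann Laplacian} $-\Delta_X$, defined by closing the form $\int_X|\nabla f|^2$ on Lipschitz functions \cite{KMS}. This is the usual Neumann problem when $X$ is a manifold with boundary. With $\omega_d$ the volume of the unit ball in $\R^d$, both counting functions are asymptotic to $\alpha\lambda^{d/2}$, where
\[
\alpha=\frac{\omega_d}{(2\pi)^d}\vol(X).
\]
Our goal is to describe the gaps $\lambda_j-\nu_j$. The answer involves two quantities:
\[
\cW=\frac1{4\vol(X)}\int_X|\bH|^2,\qquad
\cB=\frac{\pi\,\omega_{d-1}}{(d+1)\,\omega_d}\cdot\frac{\sum_Fk_F\vol(F)}{\vol(X)}.
\]

\section{Main Results}

We begin with the mean of the gaps.

\begin{theorem}[Trace formula]\label{thm:trace}
If there is no singular face, then $\cW<\infty$ and
\[
\frac1N\sum_{j<N}(\lambda_j-\nu_j)\longrightarrow\cW .
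\]
If there is a singular face, then $\cW=\infty$, $0<\cB<\infty$, and
\[
\frac1N\sum_{j<N}(\lambda_j-\nu_j)=(\cB+o(1))\sqrt{\nu_N}.
\]
\end{theorem}

Individual gaps have no fixed sign, and most of them can be negative (Section~\ref{sec:negative}). However, a positive mean is never caused by a sparse set of indices.

\begin{theorem}[A positive proportion of gaps]\label{thm:prop}
Suppose $\cW>0$. There is $c>0$ such that, for all large $N$, at least $cN$ indices $j<N$ satisfy $\lambda_j-\nu_j>c$. If there is a singular face, the same holds with $\lambda_j-\nu_j>c\sqrt{\nu_N}$.
\end{theorem}

These two theorems settle when the spectra agree.

\begin{theorem}[Rigidity]\label{thm:rigid}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda_j=\nu_j$ for all $j$.
\item[(ii)] $\liminf_{N}\frac1N\sum_{j<N}(\lambda_j-\nu_j)\le0$.
\item[(iii)] $\lambda_j\le\nu_j+o(1)$ along a set of indices of upper density one.
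\item[(iv)] All principal orbits have the same volume.
\item[(v)] No orbit is singular, and the principal orbits are minimal submanifolds.
\end{enumerate}
\end{theorem}

In applications the invariant metric is a modeling choice, so one may try to remove the gap by changing it. Whether this is possible depends only on the smooth action.

\begin{corollary}[Changing the metric]\label{cor:metric}
Consider all invariant metrics on $\M$ that induce the given metric on $X_0$. If no orbit is singular, one of them has $\cW=0$. If there are singular orbits but no singular faces, the infimum of $\cW$ is zero and is not attained. If there is a singular face, all of them have $\cW=\infty$ and the same value of $\cB$.
\end{corollary}

\subsection{Proof Idea}

We compare the Riesz means $\sum_j(\lambda-\nu_j)_+$ and $\sum_j(\lambda-\lambda_j)_+$. The eigenfunctions of each operator, cut off near the singular orbits, serve as trial functions for the other. This traps the cut-off difference between two integrals involving $Q$ and the local spectral functions (Lemma~\ref{lem:sandwich}).

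Three geometric facts control these integrals. First, $|Q|\le Cr^{-2}$, where $r$ is the distance to the singular orbits. Second, orbits have uniformly bounded volume growth, which bounds the local spectral function up to the singular set. Third, without singular faces the singular set has codimension at least \emph{three} in $X$, so $r^{-2}$ is integrable. In that case the cutoff can be removed, and an integration by parts turns $\int Q$ into $\frac14\int|\bH|^2$.

With singular faces, the same inequality shows that the difference is concentrated at distance of order $\lambda^{-1/2}$ from them. There the orbits rescale to round cylinders, so the contribution per unit of face volume depends only on $d$ and $k_F$. We read it off from one explicit example.

\subsection{Application to Sample Complexity}

Suppose we observe $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, with i.i.d.\ inputs and independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. In the \emph{invariant problem}, the inputs are uniform on $\M$ and
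\[
f=\sum_j\theta_j\varphi_j,\qquad \sum_j\max(1,\lambda_j^s)\,\theta_j^2\le1,
\]
where the $\varphi_j$ are invariant eigenfunctions, orthonormal for the input distribution. The \emph{quotient problem} is defined in the same way from uniform inputs on $X$ and the Neumann eigenpairs. These are the two problems that the identification of spectra treats as one. Let $\cR_\inv(n)$ and $\cR_\Neu(n)$ be their minimax risks over all estimators, for squared $L^2$ loss under the respective input distributions. Put
\[
E_n=\Big(\frac{(s+d)(2s+d)}{sd}\cdot\frac{n}{\alpha\sigma^2}\Big)^{2/(2s+d)}.
\]

\begin{theorem}[The gap in samples]\label{thm:risk}
Let $s>\dim(\M)/2$ and $\cW>0$. If there is no singular face, assume $d\ge4$ and set
\[
\Gamma_n=\frac{d(s+d)(2s+d)}{2(s+d-2)(2s+d-2)}\cdot\frac{\cW}{E_n}.
\]
If there is a singular face, assume $d\ge2$ and set
\[
\Gamma_n=\frac{(d+1)(s+d)(2s+d)}{2(s+d-1)(2s+d-1)}\cdot\frac{\cB}{\sqrt{E_n}}.
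\]
Then, for sample sizes $n'=n(1+\delta_n)$ with $\delta_n=O(\Gamma_n)$,
\[
\frac{\cR_\Neu(n')}{\cR_\inv(n)}=1+\frac{2s}{2s+d}(\Gamma_n-\delta_n)+o(\Gamma_n).
\]
\end{theorem}

Thus the invariant problem has strictly smaller risk for all large $n$, and the quotient problem needs $(1+o(1))\,n\Gamma_n$ more samples to match it.

\section{Examples and Applications}

\subsection{Sets, Graphs, and Eigenvectors}

For a finite group, such as permutations or sign flips, $v$ is constant and the spectra agree. The same holds for changes of basis on a Stiefel manifold, because the orbits are permuted transitively by isometries. For these models from \cite{TJ}, passing to the quotient loses nothing.

\subsection{Point Clouds}

Centered clouds of $p\ge3$ labeled points in $\R^q$, scaled to unit norm, form the sphere $\Sph^{q(p-1)-1}$. Its quotient by $SO(q)$ is Kendall's shape space \cite{Ken}. All three regimes occur here.
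\begin{itemize}
\item In the plane, the orbits are Hopf circles, and the spectra agree.
\item In $\R^3$ with $p\ge4$, the singular orbits are the collinear shapes. They have codimension $2p-5\ge3$ in the quotient, so $0<\cW<\infty$.
\item For triangles in $\R^3$, the quotient is a hemisphere of radius $1/2$, whose boundary has $k_F=1$. Hence $\cB=4/3$. Indeed, the invariant and Neumann eigenvalues are $4l(l+2)$ and $4l(l+1)$, each with multiplicity $l+1$.
\end{itemize}

\subsection{Spheres}

On round spheres, the setting of \cite{BVB,MMM}, the actions with equal spectra can be listed.

\begin{proposition}\label{prop:sphere}
Let a closed subgroup $G\subset O(q)$ act non-transitively on $\Sph^{q-1}$. The two spectra agree if and only if $G$ is finite or the orbits of its identity component are the fibers of a Hopf fibration.
\end{proposition}

\subsection{An Action with Mostly Negative Gaps}\label{sec:negative}

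Let the circle act on $\Sph^4\subset\mathbb C^2\times\R$ by scalar multiplication on $\mathbb C^2$. The quotient is the spherical suspension of a two-sphere of radius $1/2$. In the polar angle $\theta$ we have $|\bH|=|\cot\theta|$, and the volume density is proportional to $\sin^2\theta$. Hence $\cW=1/4$.

Separation of variables gives, for odd $L\ge1$ and $i\ge0$, the eigenvalues
\[
\lambda=\big(L+i+\tfrac12\big)^2-\tfrac94,\qquad
\nu=\Big(\sqrt{L^2-\tfrac34}+i+\tfrac12\Big)^2-1,
\]
each with multiplicity $L$. Both lists are ordered in blocks of constant $L+i$. The gaps are therefore asymptotically distributed as $\frac3{4z}-\frac54$, where $z=L/(L+i)$ has density $2z$ on $(0,1)$. The mean is $1/4$, as predicted, although a fraction $16/25$ of the gaps is negative.

\section{Conclusion}

The invariant spectrum is the Neumann spectrum of the quotient exactly when the principal orbits have constant volume. Otherwise it is larger on average, by an amount determined by the mean curvature of the orbits or by the singular faces. The statistical effect is of lower order than the gain found in \cite{TJ}, but it has a definite sign and amounts to polynomially many samples. The spectral results hold for all $d\ge1$. We have not proved Theorem~\ref{thm:risk} in the low dimensions it excludes, where our remainder in Pinsker's theorem is at least as large as the effect.

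\appendix

\section{Preliminaries}

Constants $c,C>0$ may depend on the action and the metric. Let $\Sigma\subset X$ be the closed set of singular orbits, and let $r=\dist(\cdot,\Sigma)$, with $r\equiv1$ if $\Sigma$ is empty.

\subsection{The Quotient as a Metric Space}

We use the following known facts. The quotient $X$ is a compact $d$-dimensional Alexandrov space, so $c\rho^d\le\vol B(x,\rho)\le C\rho^d$ for $\rho\le1$ \cite{BGP}. It satisfies a Poincar\'e inequality, and $\Delta_X$ has discrete spectrum \cite{KMS}. Consequently \cite{KMS,Stu}, its heat kernel satisfies, for some $\gamma>0$ and all $t\le1$,
\begin{align}
p^X_t(x,y)&\le Ct^{-d/2}e^{-c\dist(x,y)^2/t},\label{eq:gauss}\\
|p^X_t(x,z)-p^X_t(y,z)|&\le Ct^{-d/2}\big(\dist(x,y)/\sqrt t\big)^\gamma.\label{eq:holder}
\end{align}

\subsection{Slices and Strata}\label{app:slice}

Fix $x\in\M$, with isotropy group $H$, and let $V$ be the normal space to its orbit. By the slice theorem \cite{Bre}, the normal exponential map identifies a neighborhood of the orbit with a neighborhood of the zero section of $G\times_HV$. Split $V=V^H\oplus W$ orthogonally, where $V^H$ is the fixed subspace, and let $S$ be the unit sphere of $W$. The stratum of $X$ through $[x]$ has dimension $a(x):=\dim V^H$. Primes will refer to the action of $H$ on $S$.

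Consider a nearby point $y+w\in V^H\oplus W$. Its orbit has dimension $\dim(Gx)+\dim(Hw)$. If $w\neq0$, its slice is the sum of $V^H$, $\R w$, and the slice of $w/|w|$ in $S$. Hence
\begin{equation}\label{eq:strata}
a(y)=a(x),\qquad a(y+w)=a(x)+1+a'(w/|w|)\quad(w\ne0).
\end{equation}

The orbit of $x$ is principal if and only if $W=0$. It lies in a face $F$ if and only if $H$ is transitive on $S$, and then $\dim W=k_F+1$. In that case $(y,|w|)$ are coordinates on $X$. The inner products of their differentials can be evaluated at points $y+\rho e_1$, for a fixed unit vector $e_1\in W$. They are therefore smooth and nondegenerate up to $\rho=0$. So $X$ is a smooth Riemannian manifold with boundary near $F$.

Fix an $\mathrm{Ad}$-invariant inner product on the Lie algebra $\mathfrak g$. Let $A_x:\mathfrak g\to T_x\M$ be the infinitesimal action, with singular values $\kappa_1(x)\ge\kappa_2(x)\ge\cdots$. These are invariant Lipschitz functions, and at most $m$ of them are nonzero.

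\begin{lemma}\label{lem:strata}
Let $X^{(b)}=\{a=b\}\subset X$.
\begin{enumerate}
\item[(a)] $X^{(b)}$ is covered by the images of finitely many Lipschitz maps $[0,1]^b\to X$, each of which sends the open cube into $X^{(b)}$.
\item[(b)] If $m\ge1$, then $\kappa_m\ge cr$.
\item[(c)] If there is no singular face, then $a\le d-3$ on $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction on $\dim(\M)$. We allow transitive actions, for which both claims are trivial. By compactness it suffices to work near one orbit.

For (a), use the map $y\mapsto[y]$ on a small cube in $V^H$, and the maps $(y,\rho,z)\mapsto[y+\rho\,\iota(z)]$, where $\rho\in[0,\rho_0]$ and $\iota$ runs over the maps for $S/H$. By \eqref{eq:strata}, these have the required properties.

For (b), we may assume that the orbit is singular, so that $m'=m-\dim(G/H)\ge1$. At $y+w$, the infinitesimal action is the direct sum of the identity on $\fh^\perp$ and the map $\fh\ni Y\mapsto Yw$. The metric is uniformly equivalent to the product inner product on $\fh^\perp\oplus V$. Hence
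\[
\kappa_m(y+w)\ge c|w|\,\kappa'_{m'}(w/|w|)\ge c|w|\,r'(w/|w|)\ge c\,r(y+w).
\]
For the last step, move $w/|w|$ to a nearest singular orbit of $S$. If there is none, then $r'=1$, and we use that $y$ is singular.

For (c), suppose that $x$ is singular and $a(x)=d-2$. By \eqref{eq:strata}, a singular orbit in $S$ would give a singular face of $X$. So all nonzero $H$-orbits in $W$ have codimension two. They have positive dimension because $x$ is singular.

Choose orthonormal $w,e\in W$ with $e\perp\fh w$, and let $P$ be their span. Skew-symmetry gives $\fh P\perp P$, so $\fh p=P^\perp$ for every nonzero $p\in P$. If $Yp=0$ for such a $p$, then $Y$ preserves $\fh p=P^\perp$. It then preserves $P$, and thus $YP=0$. In particular, $Yw\mapsto Ye$ is a well-defined operator on $P^\perp\ne0$. It is symmetric, since
\[
\langle Ye,Zw\rangle-\langle Yw,Ze\rangle=\langle[Y,Z]e,w\rangle=0 .
\]
It therefore has an eigenvector $Yw\ne0$ with a real eigenvalue $t$. But then $Y(e-tw)=0$, which forces $YP=0$, a contradiction.
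\end{proof}

By (a), the faces have finite total volume. By (a), (c), and the volume bound for balls,
\begin{equation}\label{eq:tube}
\vol\{r\le\epsilon\}\le C\epsilon,\qquad\text{and}\qquad
\vol\{r\le\epsilon\}\le C\epsilon^3\ \text{ if there is no singular face.}
\end{equation}

\subsection{Volumes of Orbits}

Principal isotropy groups are conjugate, so $v$ is a constant multiple of $\kappa_1\cdots\kappa_m=|\wedge^mA_x|$. We use this formula to extend $v$ to $\M$. Then $v^2$ is smooth and vanishes exactly on the singular orbits (compare \cite{Pac}). Away from them, define
\[
u=\sqrt v,\qquad Q=-u\,\Delta_\M(1/u).
\]

\begin{lemma}\label{lem:volume}
We have $|\bH|\le C/r$ and $|Q|\le C/r^2$. Moreover, the intersection of a principal orbit with a ball of radius $\rho$ in $\M$ has $m$-dimensional volume at most $C\rho^m$.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Otherwise, trivialize $T\M$ by parallel transport along a unit-speed geodesic through $x$, and use singular vectors of $A_x$ as bases. A derivative of order $i\le2$ of an $m\times m$ minor of $A$ is a sum of determinants. Each keeps at least $m-i$ distinct columns of $A_x$, and its other columns are bounded. So the derivative is at most $Cv\kappa_m^{-i}$. Lemma~\ref{lem:strata}(b) now gives $|\nabla^i(v^2)|\le Cv^2r^{-i}$, and the first two bounds follow.

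For the last bound, embed $\M$ equivariantly in an orthogonal representation, by the Mostow--Palais theorem \cite{Bre}. The embedding is bi-Lipschitz. Finitely many invariant polynomials separate the orbits, so the orbits are real algebraic sets defined by equations of bounded degree. For each coordinate projection to $\R^m$, almost every fiber meets a given orbit in a finite set, by Sard's theorem. The cardinality of this set is bounded in terms of the degrees and the ambient dimension \cite{Mil}. The area formula, summed over the projections, proves the claim.
\end{proof}

The map $\phi\mapsto u\phi$ is unitary from the invariant functions in $L^2(\M)$ onto $L^2(X)$. So the two spectra belong to two forms on $L^2(X)$:
\[
\cE_\Neu(f)=\int_X|\nabla f|^2,\qquad
\cE_\inv(f)=\int_\M|\nabla(f/u)|^2=\int_X\big|\nabla f+\tfrac12f\bH\big|^2 .
\]
Let $f=u\phi$ be Lipschitz and vanish near $\Sigma$. Expanding $|\nabla f|^2$ and integrating by parts on $\M$ gives
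\[
\cE_\Neu(f)-\cE_\inv(f)=\int_X\langle\nabla u,\nabla(u\phi^2)\rangle
=-\int_\M\langle\nabla(1/u),\nabla(u\phi^2)\rangle=-\int_XQf^2 .
\]
Lipschitz functions are dense in both Sobolev spaces, and $u^{\pm1}$ are Lipschitz away from $\Sigma$. So a function that vanishes near $\Sigma$ lies in one form domain if and only if it lies in the other, and then
\begin{equation}\label{eq:forms}
\cE_\inv(f)=\cE_\Neu(f)+\int_XQf^2 .
\end{equation}

\subsection{Local Spectral Functions}

Let $\psi_j$ and $\chi_j$ be eigenbases of $\cE_\inv$ and $\cE_\Neu$, orthonormal in $L^2(X)$. For $x\in X_0$, put
\[
e_\inv(\lambda,x)=\sum_{\lambda_j\le\lambda}\psi_j(x)^2,\qquad
R_\inv(\lambda,x)=\sum_j(\lambda-\lambda_j)_+\psi_j(x)^2,
\]
and define $e_\Neu$ and $R_\Neu$ in the same way.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] For $e\in\{e_\inv,e_\Neu\}$, the ratio $e(\lambda,x)/\lambda^{d/2}$ is bounded uniformly in $x\in X_0$ and $\lambda\ge1$. For each $x$, it tends to $\omega_d/(2\pi)^d$ as $\lambda\to\infty$.
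\item[(b)] Fix $y\in F$ and $z>0$, and let $x_h$ be the point at distance $zh$ from $y$ along the inward normal. As $h\to0$,
\[
h^{d+2}R_\inv(h^{-2},x_h)\to\Phi_{k_F}(z),\qquad h^{d+2}R_\Neu(h^{-2},x_h)\to\Phi_0(z),
\]
where the functions $\Phi_k$ depend only on $k$ and $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Laplace transform of $de_\Neu(\cdot,x)$ is $K_\Neu(t,x)=p_t^X(x,x)$. Averaging the heat kernel of $\M$ over $G$ and multiplying by $v(x)$ shows that the Laplace transform of $de_\inv(\cdot,x)$ is
\[
K_\inv(t,x)=\int_{Gx}p^\M_t(x,x')\,d\vol_{Gx}(x').
\]
Both are at most $Ct^{-d/2}$ for $t\le1$. For the first this is \eqref{eq:gauss}. For the second it follows from the Gaussian bound on $\M$ and Lemma~\ref{lem:volume}. Taking $t=1/\lambda$ gives the uniform bound in (a).

The same two estimates control the tails of the integral over $Gx$ uniformly. So its scaling limits can be computed from the Euclidean heat kernel and the limit of the rescaled orbit. For fixed $x\in X_0$, that limit is $\R^m$, and $t^{d/2}K_\inv(t,x)\to(4\pi)^{-d/2}$. In (b), take the slice at $y$ and write $k=k_F$. The orbit $x_h$ is the sphere bundle of radius $zh$ in $G\times_HW$. After rescaling by $1/h$, it converges smoothly on compact sets to the product of $\R^{m-k}$ and a $k$-sphere of radius $z$. Hence, for every $t>0$,
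\begin{equation}\label{eq:cyl}
h^dK_\inv(th^2,x_h)\to(4\pi t)^{-(d+k)/2}\int_{w\in\R^{k+1},\,|w|=z}e^{-|w-ze_1|^2/4t}\,dw .
\end{equation}

By \eqref{eq:gauss} and the Dynkin--Hunt formula, killing the diffusion on $X$ outside a fixed neighborhood changes $K_\Neu$ by $O(e^{-c/t})$ on a smaller neighborhood. Near a principal point or a face, $X$ is a smooth manifold, possibly with boundary. So the classical asymptotics \cite{MS} apply. They give $t^{d/2}K_\Neu(t,x)\to(4\pi)^{-d/2}$ and
\[
h^dK_\Neu(th^2,x_h)\to(4\pi t)^{-d/2}(1+e^{-z^2/t}),
\]
which is \eqref{eq:cyl} with $k=0$.

Karamata's theorem now gives the limit in (a). In (b), the continuity theorem for Laplace transforms \cite[XIII.1]{Fel} shows that the measures with distribution functions $h^de(h^{-2}\,\cdot\,,x_h)$ converge vaguely on $[0,\infty)$. The limits are determined by \eqref{eq:cyl}. Integrating the function $(1-\cdot)_+$ proves (b).
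\end{proof}

Integrating (a) over $X$ recovers the Weyl law $\lambda_N\sim\nu_N\sim(N/\alpha)^{2/d}$.

\section{Proof of Theorem \ref{thm:trace}}

Define
\[
D(\lambda)=\sum_j(\lambda-\nu_j)_+-\sum_j(\lambda-\lambda_j)_+=\int_X(R_\Neu-R_\inv).
\]
We will show that
\begin{equation}\label{eq:D}
D(\lambda)=\begin{cases}(\cW+o(1))\,\alpha\lambda^{d/2}&\text{if there is no singular face,}\\
(\cB+o(1))\,\alpha\lambda^{(d+1)/2}&\text{otherwise.}\end{cases}
\end{equation}
This implies both asymptotic formulas. Indeed, $\sum_{j<N}\lambda_j=\max_\lambda\{N\lambda-\sum_j(\lambda-\lambda_j)_+\}$, with the maximum at $\lambda_N$, and similarly for the $\nu_j$. Therefore
\[
D(\nu_N)\le\sum_{j<N}(\lambda_j-\nu_j)\le D(\lambda_N),
\]
and we conclude by the Weyl law.

\begin{lemma}\label{lem:sandwich}
If $\eta$ is Lipschitz on $X$ and vanishes near $\Sigma$, then for every $\lambda$,
\[
\int_X(Q\eta^2-|\nabla\eta|^2)\,e_\inv\le\int_X\eta^2(R_\Neu-R_\inv)\le\int_X(Q\eta^2+|\nabla\eta|^2)\,e_\Neu .
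\]
\end{lemma}

\begin{proof}
Testing the eigenvalue equation against $\eta^2\chi_j$ gives $\cE_\Neu(\eta\chi_j)=\int_X(\nu_j\eta^2+|\nabla\eta|^2)\chi_j^2$. By \eqref{eq:forms}, the spectral theorem, and Bessel's inequality,
\begin{align*}
\int_X\eta^2R_\Neu-\int_X(Q\eta^2+|\nabla\eta|^2)e_\Neu
&=\sum_{\nu_j\le\lambda}\big(\lambda\|\eta\chi_j\|^2-\cE_\inv(\eta\chi_j)\big)\\
&\le\sum_i(\lambda-\lambda_i)_+\sum_j\langle\chi_j,\eta\psi_i\rangle^2\le\int_X\eta^2R_\inv .
\end{align*}
This is the upper bound. The eigenvalue equation on $\M$ likewise gives $\cE_\inv(\eta\psi_j)=\int_X(\lambda_j\eta^2+|\nabla\eta|^2)\psi_j^2$. Exchanging the two forms, and replacing $Q$ by $-Q$, gives the lower bound.
\end{proof}

From now on, let $\vartheta(z)=\min\{1,(z-1)_+\}$ and $\eta_\epsilon=\vartheta(r/\epsilon)$.

\subsection{No Singular Faces}

By \eqref{eq:tube}, $r^{-2}$ is integrable and $\int_X|\nabla\eta_\epsilon|^2=O(\epsilon)$. By Lemma~\ref{lem:volume}, $Q$ and $|\bH|^2$ are integrable. Taking $f=\eta_\epsilon$ in \eqref{eq:forms} and letting $\epsilon\to0$ gives
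\[
\int_XQ=\frac14\int_X|\bH|^2=\cW\vol(X).
\]
For fixed $\lambda$, the spectral functions are bounded. Letting $\epsilon\to0$ in Lemma~\ref{lem:sandwich} therefore gives
\[
\int_XQ\,e_\inv\le D(\lambda)\le\int_XQ\,e_\Neu .
\]
Divide by $\lambda^{d/2}$. By Lemma~\ref{lem:local}(a) and dominated convergence, both bounds tend to $\alpha\cW$.

\subsection{Singular Faces}

Along each short normal segment ending on a singular face, $\log v\to-\infty$. So $|\bH|^2$ is not integrable on the segment, and $\cW=\infty$ by Fubini's theorem.

Put $h=\lambda^{-1/2}$ and $\epsilon=Ah$, where $A\ge1$ is fixed for now. By \eqref{eq:tube} and a dyadic decomposition, $\int_{r\ge\epsilon}r^{-2}\le C/\epsilon$. Lemmas~\ref{lem:volume}, \ref{lem:local}(a), and \ref{lem:sandwich} give
\begin{equation}\label{eq:bulk}
h^{d+1}\Big|\int_X\eta_\epsilon^2(R_\Neu-R_\inv)\Big|\le C/A .
\end{equation}
For the remaining layer, we claim that as $h\to0$,
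\begin{equation}\label{eq:layer}
h^{d+1}\int_X(1-\eta_\epsilon^2)(R_\Neu-R_\inv)\to\sum_Fc_{k_F}(A)\vol(F),
\end{equation}
where the sum is over singular faces and $c_k(A)=\int_0^{2A}(1-\vartheta(z/A)^2)(\Phi_0(z)-\Phi_k(z))\,dz$.

To prove this, let $\Sigma'=\Sigma\cap\{a\le d-2\}$, which is closed by \eqref{eq:strata}. Put $\zeta_\delta=\vartheta(\dist(\cdot,\Sigma')/\delta)$, or $\zeta_\delta=1$ if $\Sigma'$ is empty. Split the integral using the weights $\zeta_\delta$ and $1-\zeta_\delta$.

For small $h$, the first part is supported in a collar of a compact subset of the singular faces. In boundary normal coordinates $(y,zh)$, we have $r=zh$, and the volume element is $(1+O(h))h\,dy\,dz$. By Lemma~\ref{lem:local} and dominated convergence, this part tends to $\sum_Fc_{k_F}(A)\int_F\zeta_\delta$.

For small $h$, the second part is at most $Ch^{-1}$ times the volume of the $2\epsilon$-neighborhood of
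\[
\Sigma_\delta=\{x\in\Sigma:\dist(x,\Sigma')\le3\delta\}.
\]
Cover $\Sigma_\delta$ using Lemma~\ref{lem:strata}(a). The cubes of dimension at most $d-2$ need $O(\epsilon^{2-d})$ balls of radius $\epsilon$. In a cube of dimension $d-1$, the preimage of $\Sigma'$ lies in the boundary. By compactness, the preimage of $\Sigma_\delta$ then lies within some distance $\delta'$ of the boundary, where $\delta'\to0$ as $\delta\to0$. So these cubes need $C\delta'\epsilon^{1-d}+O(\epsilon^{2-d})$ balls. The second part is therefore at most $CA\delta'+o(1)$. Letting $\delta\to0$ proves \eqref{eq:layer}.

Together, \eqref{eq:bulk} and \eqref{eq:layer} give
\begin{equation}\label{eq:universal}
\limsup_{\lambda\to\infty}\Big|\lambda^{-(d+1)/2}D(\lambda)-\sum_Fc_{k_F}(A)\vol(F)\Big|\le C/A .
\end{equation}

It remains to find the limit of $c_k(A)$. Let $O(k+1)$ act on $\Sph^{k+1}\times\mathbb T^{d-1}$ by rotating the sphere about an axis, where the torus is flat with volume one. The quotient is $[0,\pi]\times\mathbb T^{d-1}$, with two faces of volume one and $k_F=k$. The two spectra are $l(l+k)+\tau$ and $l^2+\tau$, where $l\ge0$ and $\tau$ runs over the eigenvalues of the torus. For $E\ge0$,
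\[
\sum_{l\ge0}\big[(E-l^2)_+-(E-l^2-kl)_+\big]=\frac{kE}2+O(\sqrt E).
\]
Summing over $E=(\lambda-\tau)_+$ gives
\[
D(\lambda)\sim\frac k2\sum_\tau(\lambda-\tau)_+\sim\frac k{d+1}\,\frac{\omega_{d-1}}{(2\pi)^{d-1}}\,\lambda^{(d+1)/2}.
\]
Applying \eqref{eq:universal} to this example shows that $c_k(A)\to\frac k{2(d+1)}\frac{\omega_{d-1}}{(2\pi)^{d-1}}$ as $A\to\infty$. For a general action, letting $A\to\infty$ in \eqref{eq:universal} now gives $\lambda^{-(d+1)/2}D(\lambda)\to\alpha\cB$. \qed

\section{Proof of Theorem \ref{thm:prop}}

Let $I=\{j:N/2\le j<N\}$ and $h=\nu_N^{-1/2}$, so that $N\asymp h^{-d}$. Put $\Lambda=h^{-1}$ if there is a singular face, and $\Lambda=1$ otherwise. By Theorem~\ref{thm:trace}, there is $c_0>0$ with $\sum_{j\in I}(\lambda_j-\nu_j)\ge c_0N\Lambda$ for large $N$.

We claim that for every $\delta>0$ there is $K$ such that, for large $N$ and all $j\in I$,
\begin{equation}\label{eq:UI}
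\lambda_j-\nu_j\le K\Lambda+t_j,\qquad\text{where } t_j\ge0\text{ and }\sum_{j\in I}t_j\le\delta N\Lambda .
\end{equation}
The claim gives $c_0N\le2\delta N+K\,\#\{j\in I:\lambda_j-\nu_j>\delta\Lambda\}$, and the theorem follows with $\delta=c_0/3$.

Let $P$ be the span of $\chi_0,\dots,\chi_{2N-1}$. For a quadratic form $T$ on $P$, let $\mu_j(T)$ be the eigenvalues of $\cE_\Neu+T$ on $P$, in increasing order. If $T\ge0$, the numbers $\mu_j(T)-\nu_j$ are nonnegative and sum to $\tr T$.

\subsection{No Singular Faces}

Functions $f\in P$ are bounded. So as $\epsilon\to0$, we have $\cE_\inv(\eta_\epsilon f)\to\cE_\Neu(f)+\int_XQf^2$ and $\|\eta_\epsilon f\|\to\|f\|$. The min-max principle gives $\lambda_j\le K+\mu_j(T)$, where $T(f)=\int_X(Q-K)_+f^2$. By Lemma~\ref{lem:local}(a), $\tr T\le CN\int_X(Q-K)_+$. Since $Q$ is integrable, \eqref{eq:UI} holds for large $K$.

\subsection{Singular Faces}

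Let $\eta=\eta_h$ and $f\in P$. By \eqref{eq:forms} and the identity $\cE_\Neu(\eta f)=\int_X(|\nabla\eta|^2f^2-\eta^2f\Delta_Xf)$,
\begin{align*}
\cE_\inv(\eta f)-\lambda\|\eta f\|^2={}&\cE_\Neu(f)-\lambda\|f\|^2\\
&+\int_X\big[(1-\eta^2)f(\Delta_Xf+\lambda f)+(|\nabla\eta|^2+Q\eta^2)f^2\big].
\end{align*}
For $0\le\lambda\le2h^{-2}$, the last integral is at most
\[
T(f):=C\int_X(r+h)^{-2}\big(f^2+(h^2\Delta_Xf)^2\big).
\]
It follows that $\lambda_j\le\mu_j(T)$ for $j\in I$ and large $N$. Otherwise, take $\lambda=\lambda_j\le2h^{-2}$. The left side above would be negative definite on a subspace of dimension $j+1$, contradicting the min-max principle.

We now bound $T$ by a form of small rank plus a form of small trace. Fix $A\ge1$. By \eqref{eq:tube} and the volume bounds for balls, $\{r\le Ah\}$ can be partitioned into $O_A(h^{1-d})$ cells of diameter at most $h/A$. Choose a point $x_*$ in each cell. For $g=f$ and $g=h^2\Delta_Xf$, use on that cell the inequality
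\[
g(x)^2\le2g(x_*)^2+2(g(x)-g(x_*))^2 .
\]
This gives $T\le T_1+T_2$ with $T_1,T_2\ge0$. Here $T_1$ collects the point evaluations and has rank $J=O_A(h^{1-d})$. The form $T_2$ collects the differences and the region $r>Ah$. By \eqref{eq:holder},
\[
\sum_{j<2N}(\chi_j(x)-\chi_j(x_*))^2\le C\big[p^X_{h^2}(x,x)+p^X_{h^2}(x_*,x_*)-2p^X_{h^2}(x,x_*)\big]\le CA^{-\gamma}h^{-d}.
\]
Also $h^2\nu_j\le C$ for $j<2N$, $\int_X(r+h)^{-2}\le C/h$, and $\int_{r>Ah}r^{-2}\le C/(Ah)$. Hence $\tr T_2\le C(A^{-\gamma}+A^{-1})h^{-d-1}$, which is at most $\delta N\Lambda$ if $A$ is large. Fix such an $A$. For large $N$ we have $J<N$, and the min-max principle gives
\[
\lambda_j\le\mu_{j+J}(T_2)=\nu_{j+J}+t_j,\qquad t_j\ge0,\quad\sum_{j\in I}t_j\le\tr T_2 .
\]

It remains to bound $\nu_{j+J}-\nu_j$. H\"ormander's local Weyl law \cite{Hor} holds for every semibounded self-adjoint extension of the Laplacian on $X_0$. It states that $e_\Neu(\mu^2,x)=\omega_d(2\pi)^{-d}\mu^d+O(\mu^{d-1})$, uniformly on compact subsets of $X_0$. Integrating over a fixed ball shows that, for $b\le\mu$, the interval $(\mu,\mu+b]$ contains at least $(cb-C)\mu^{d-1}$ of the numbers $\sqrt{\nu_i}$. Take $\mu=\sqrt{\nu_j}\asymp h^{-1}$ and a large constant $b$, depending on $A$. Then $\sqrt{\nu_{j+J}}\le\sqrt{\nu_j}+b$, so $\nu_{j+J}-\nu_j\le Kh^{-1}$. This proves \eqref{eq:UI}. \qed

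\section{Proofs of Theorem \ref{thm:rigid}, Corollary \ref{cor:metric}, and Proposition \ref{prop:sphere}}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Clearly (i) implies (ii) and (iii). Each of these implies $\cW=0$, by Theorems~\ref{thm:trace} and \ref{thm:prop} respectively. Since $X_0$ is connected, $\cW=0$ gives (iv). Under (iv), the continuous extension of $v$ is a positive constant on $\M$, which gives (v). Under (v), $\Sigma$ is empty and $Q=0$. The two forms then coincide by \eqref{eq:forms}, which gives (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:metric}]
We may assume $m\ge1$. Without singular orbits, the tangent spaces of the orbits form a smooth subbundle. Multiply the metric on this subbundle by $v^{-2/m}$, and leave it unchanged on the orthogonal complement. This makes $v$ constant and preserves the quotient metric.

If there are singular orbits, then $\cW>0$ for every invariant metric, since $v$ vanishes on them. The Cheeger deformation with parameter $t>0$ is a smooth invariant metric with the same quotient, and it replaces $\kappa_i^2$ by $\kappa_i^2/(1+t\kappa_i^2)$ \cite{Che}. Its orbit volume $v_t$ therefore satisfies, almost everywhere,
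\[
|\nabla\log v_t|\le\sum_{i\le m}\frac{|\nabla\kappa_i|}{\kappa_i(1+t\kappa_i^2)}\le\frac C{r(1+ctr^2)} .
\]
Without singular faces, $r^{-2}$ is integrable, so $\cW\to0$ as $t\to\infty$. The last statement follows from Theorem~\ref{thm:trace} and the definition of $\cB$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sphere}]
In both listed cases, $v$ is constant. Conversely, suppose that $G$ is infinite and the spectra agree. By Theorem~\ref{thm:rigid}, the orbits of the identity component form a regular Riemannian foliation whose generic leaves have the same volume. By \cite{LW}, a nontrivial Riemannian foliation of a round sphere is either the Hopf fibration of $\Sph^{15}$ over $\Sph^8$, or the orbit foliation of an isometric action of $\R$ or $SU(2)$ with discrete isotropy groups.

In the case of $\R$, the leaves are closed, so the action factors through a circle with a skew-symmetric generator $Y$. Constant volume means that $|Yx|$ is constant on the sphere. Then $Y$ is a multiple of a complex structure, and the orbits are Hopf circles.

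In the case of $SU(2)$, there is no zero weight, so every irreducible summand has spin $j\in\{\frac12,\frac32,\dots\}$. At a unit vector of weight $l$ in such a summand, the three standard generators give orthogonal vectors. Their squared lengths are $l^2$ and, twice, $(j(j+1)-l^2)/2$. So $v$ is proportional to $|l|\,(j(j+1)-l^2)$ there. Equality of the values at $l=j$ and $l=\frac12$ reads $(j-\frac12)^2=0$. All summands thus have spin $\frac12$, and the orbits are quaternionic Hopf fibers.
\end{proof}

\section{Proof of Theorem \ref{thm:risk}}

We first treat the two problems together, writing $(\lambda_j,\varphi_j)$ for the eigenpairs of either one. Norms and inner products now refer to the input distribution, and constants may also depend on $s$ and $\sigma$. By the heat kernel bounds on $\M$ and on $X$,
\begin{equation}\label{eq:sup}
\sup_x\sum_{\lambda_j\le\lambda}\varphi_j(x)^2\le C\lambda^{\dim(\M)/2}\qquad(\lambda\ge1).
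\end{equation}
Since $s>\dim(\M)/2$, the Cauchy--Schwarz inequality and a dyadic sum show that the targets are uniformly bounded.

Let $a_j=\max(1,\lambda_j^{s/2})$ and $\varepsilon^2=\sigma^2/n$. Define Pinsker's quantity
\[
P(n)=\min_{E>0}\{E^{-s}+\varepsilon^2S(E)\},\qquad S(E)=\sum_j(1-a_jE^{-s/2})_+^2 .
\]
The function $\Psi(y)=(1-y^{s/2})_+^2$ satisfies
\begin{equation}\label{eq:beta}
\int_0^1\Psi(y)\,d(y^{b/2})=\frac{2s^2}{(s+b)(2s+b)}\qquad(b>0).
\end{equation}
The Weyl law thus gives $S(E)\sim\frac{2s^2}{(s+d)(2s+d)}\alpha E^{d/2}$. It follows that the minimizer satisfies $E\sim E_n$ and $\varepsilon^2S(E)\sim\frac{2s}{2s+d}P(n)$.

At the minimizer, put $w_j=(1-a_jE^{-s/2})_+$, and let $N\asymp E^{d/2}$ be the number of nonzero $w_j$. The first-order condition says that the numbers $b_j=\varepsilon^2E^{s/2}a_jw_j$ sum to one. It also gives $P(n)=\varepsilon^2\sum_jw_j\asymp N/n\asymp E^{-s}$. In particular, $b_j\le\varepsilon^2E^s\le C/N$. We will show that the minimax risk satisfies
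\begin{equation}\label{eq:pinsker}
\cR(n)=P(n)\big(1+O(N^{-2/3})\big)=P(n)\big(1+O(E_n^{-d/3})\big).
\end{equation}

\subsection{Bounding the Risk from Above}

Split the sample into parts $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $f_k$ be the empirical projection estimator on $\varphi_0,\dots,\varphi_{N-1}$, computed from the part other than $I_k$. Since $f$ is bounded, $\E\|f-f_k\|^2\le E^{-s}+CN/n\le CE^{-s}$. Define
\[
\hat\theta_j=\frac1n\sum_{k=1,2}\sum_{i\in I_k}\big[(y_i-f_k(x_i))\varphi_j(x_i)+\langle f_k,\varphi_j\rangle\big],\qquad
\hat f=\sum_jw_j\hat\theta_j\varphi_j .
\]
Then $\hat\theta_j-\theta_j=\xi_j+Z_{j1}+Z_{j2}$, where $\xi_j=\frac1n\sum_i\epsilon_i\varphi_j(x_i)$ has variance $\varepsilon^2$, and
\[
Z_{jk}=\frac1n\sum_{i\in I_k}\big[(f-f_k)(x_i)\varphi_j(x_i)-\langle f-f_k,\varphi_j\rangle\big].
\]
The variable $Z_{jk}$ is centered given the other part of the sample, and it does not involve the noise in $I_k$. Hence $\E[\xi_jZ_{jk}]=0$. By \eqref{eq:sup}, $\sum_{j<N}\E Z_{jk}^2\le Cn^{-1}E^{\dim(\M)/2-s}\le C/n$. Since $1-w_j\le a_jE^{-s/2}$, we obtain
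\[
\E\|\hat f-f\|^2\le\sum_j(1-w_j)^2\theta_j^2+\varepsilon^2\sum_jw_j^2+\frac Cn\le P(n)\Big(1+\frac CN\Big).
\]

\subsection{Bounding the Risk from Below}

We put a prior on $\beta=(a_j\theta_j)_{j<N}$ that is supported in the unit ball, and set the other coefficients to zero. Let $\delta=N^{-2/3}$ and $g(\rho)=g_0((1-\rho)/\delta)^2$, where $g_0\in C_c^\infty(0,1)$ is fixed and nonzero. Take the density
\[
\pi(\beta)\propto g(|\beta|)\Big(\sum_{j<N}\beta_j^2/b_j\Big)^{-N/2}.
\]
In polar coordinates, this is the law of $\rho Y/|Y|$. Here $Y_j=\sqrt{b_j}\,U_j$, the vector $U$ is uniform on $\Sph^{N-1}$, and $\rho$ is independent of $U$ with density proportional to $g(\rho)/\rho$. Differentiation gives
\[
\sqrt{b_j}\,\partial_j\log\pi=b_j\frac{g'(\rho)}{g(\rho)}\frac{U_j}{|Y|}-\frac{NU_j|Y|}\rho .
\]
Square this and take expectations. The cross term is nonpositive, because $\int g'\rho^{-2}\,d\rho=2\int g\rho^{-3}\,d\rho>0$. Moreover, $\E(g'/g)^2\le C\delta^{-2}$ and $N^2\E[U_j^2|Y|^2]=\frac N{N+2}(1+2b_j)$. So the Fisher information $\mathcal I_j=\E(\partial_j\log\pi)^2$ satisfies
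\[
b_j\mathcal I_j\le C\delta^{-2}b_j\,\E\frac{Y_j^2}{|Y|^2}+\frac{1+2b_j}{(1-\delta)^2}=:1+t_j .
\]
Here $t_j\ge0$, and $\sum_jt_j\le C(\delta^{-2}/N+1+N\delta)\le CN^{1/3}$.

The sample has Fisher information $\varepsilon^{-2}$ for each $\theta_j$, and $\varepsilon^{-2}+a_j^2/b_j=\varepsilon^{-2}/w_j$. The van Trees inequality \cite{GL}, applied to each coordinate, gives
\[
\cR(n)\ge\sum_{j<N}\frac1{\varepsilon^{-2}+a_j^2\mathcal I_j}\ge\varepsilon^2\sum_{j<N}\frac{w_j}{1+t_j}\ge P(n)-C\varepsilon^2N^{1/3}.
\]
This completes the proof of \eqref{eq:pinsker}.

\subsection{Comparing the Two Risks}

Write \eqref{eq:D} as $D(\lambda)\sim L\alpha\lambda^{q}$, where $(L,q)=(\cW,d/2)$ or $(\cB,(d+1)/2)$. Our assumptions give $q>1$. Since $D$ vanishes near zero, $|D(\lambda)|\le C\lambda^q$ for all $\lambda>0$.

We have $\Psi(x)=\int_0^1(y-x)_+\Psi''(y)\,dy$ and $|\Psi''(y)|\le Cy^{s/2-2}$. Replacing $a_j$ by $\lambda_j^{s/2}$ changes $S(E)$ by $o(1)$. Dominated convergence, two integrations by parts, and \eqref{eq:beta} give
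\[
S_\Neu(E)-S_\inv(E)=\frac1E\int_0^1D(Ey)\Psi''(y)\,dy+o(1)\sim\frac{2s^2q\,L\alpha E^{q-1}}{(s+2q-2)(2s+2q-2)} .
\]
Dividing by $S_\inv(E)$, we find that $S_\Neu(E)/S_\inv(E)=1+(1+o(1))\Gamma_n$ whenever $E\sim E_n$.

The difference $P_\Neu(n')-P_\inv(n)$ lies between the values of $\sigma^2(S_\Neu(E)/n'-S_\inv(E)/n)$ at the two minimizers. Both minimizers are asymptotic to $E_n$, so
\[
P_\Neu(n')-P_\inv(n)=\frac{2s}{2s+d}\,P_\inv(n)\big(\Gamma_n-\delta_n+o(\Gamma_n)\big).
\]
Finally, our assumptions on $d$ give $E_n^{-d/3}=o(\Gamma_n)$. So \eqref{eq:pinsker} allows us to replace $P$ by $\cR$, which proves the theorem. \qed

\end{document}
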